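# A Short Proof of the Approximation Error Bound for Logistic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic Markov decision processes (MDPs) model long-term interaction with users by letting a logistic response variable, such as a click, drive the state transitions. To plan in these models, Mladenov, Boutilier, Schuurmans, Meshi, Elidan and Lu replace the sigmoid by a piecewise constant function. Their main guarantee bounds the resulting value error in terms of the *log-relative error* of this replacement and the *mixing rate* of the process. Its derivation uses the Boyen–Koller theorem on relative entropy and Pinsker's inequality.

We give a short proof that invokes no outside result. It sums the balance equations of the two models over one set of states, those that the approximate model visits too often. This yields a stronger bound, which is linear in the log-relative error and tight in a limit. We also identify a sign error in the original derivation, which the new proof avoids.

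## 1 Introduction

Advertising and recommendation systems often predict a user's next response by logistic regression. Mladenov et al. [9] build such a predictor into the dynamics of an MDP and solve the resulting *logistic MDP* by approximate linear programming (ALP). Their algorithm ALP-APPROX linearizes the search for violated constraints using a piecewise constant (PWC) approximation of the sigmoid.

The justification for this approximation is Theorem 6 of [9], which bounds the change in the value of any policy. We treat it as that paper's main theorem, since it supplies the policy guarantee announced in the abstract and concerns the algorithm used in the experiments. Its published proof views the approximate dynamics as a belief-tracking scheme and bounds a difference of KL-divergences. It then applies a theorem of Boyen and Koller [1], which itself rests on a contraction theorem for relative entropy, converts the result by Pinsker's inequality, and sums over time.

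In this work, we replace these steps by one linear inequality for one number, the amount of discounted occupancy that the approximation misplaces. The underlying idea, that mixing removes error while the perturbation creates it, is classical (see Section 2.3).

Our contributions are the following:

- In Section 3.1, we prove the theorem from the definitions, with a smaller constant and linear rather than square-root dependence on the log-relative error. This subsection contains the whole proof.
- In Section 3.2, we deduce that $O(1/\varepsilon)$ bands suffice for a normalized policy loss of $\varepsilon$, where the original bound gives $O(1/\varepsilon^2)$.
- In Section 4, we show that the new bound is tight and that the original statement needs its implicit assumption of nonnegative rewards. We also recover the bound for signed rewards that the original argument gives once corrected.

## 2 Background and Related Work

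We first fix notation and state the target result, then describe the closest earlier arguments.

### 2.1 Logistic MDPs and the PWC Approximation

Fix a finite state space, a discount factor $0\le\gamma<1$ and a deterministic policy $\pi$, which we suppress in the notation. At state $x$, the reward is $r(x)=R(x,\pi(x))$. The user responds positively with probability $\sigma(x)=1/(1+e^{-f(x)})$, where $f(x)$ is the *logit*. The next state is drawn from $P_\top(x,\cdot)$ or $P_\bot(x,\cdot)$, according to the response.

The PWC approximation divides logit space into intervals, or *bands*, and replaces $\sigma(x)$ by the value $\delta(x)$ of the sigmoid at a chosen point of the band containing $f(x)$. The true and approximate transition matrices are

$$
\begin{aligned}
T(x,\cdot)&=\sigma(x)P_\top(x,\cdot)+(1-\sigma(x))P_\bot(x,\cdot),\\
\widehat T(x,\cdot)&=\delta(x)P_\top(x,\cdot)+(1-\delta(x))P_\bot(x,\cdot).
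\end{aligned}
\tag{1}
$$

The corresponding value functions are $V=\sum_{t\ge0}\gamma^tT^tr$ and $\widetilde V=\sum_{t\ge0}\gamma^t\widehat T^tr$.

Distributions are row vectors, and a set used as an argument denotes summation, as in $T(x,A)=\sum_{z\in A}T(x,z)$. We write $\operatorname{sp}(r)=\max r-\min r$.

### 2.2 The Error Bound

The *log-relative error* of the approximation is

$$
L=LRE(\delta)=\ln\max_x\max\left\{\frac{\delta(x)}{\sigma(x)},\ \frac{1-\delta(x)}{1-\sigma(x)}\right\}\ \ge 0.
\tag{2}
$$

Following [1], we say that $T$ *mixes at rate at least* $\alpha\in(0,1]$ if

$$
\sum_z\min\{T(x,z),T(y,z)\}\ge\alpha\qquad\text{for all states }x,y.
\tag{3}
$$

Under this assumption, Theorem 6 of [9] asserts that

$$
\max_x|V(x)-\widetilde V(x)|\le\frac1{1-\gamma}\sqrt{(2\ln2)\frac{L}{\alpha}}\ \max_x r(x).
\tag{4}
$$

Two conventions deserve comment. First, Eq. 2 is the right-hand side of Proposition 4 of [9]. The text there calls the left-hand side $LRE(\delta)$, but the subsequent calculations use the right-hand side. Second, rewards in Eq. 4 are implicitly nonnegative, as the original proof identifies $\max r$ with $\|r\|_\infty$. Section 4.2 shows that Eq. 4 is false for general signed rewards.

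### 2.3 Perturbation of Markov Chains

We know of no later proof of Eq. 4 itself. However, after converting $L$ into a bound on total variation, one can assemble a proof from general results in three ways.

The first compares the two chains at every time step and then takes a discounted sum. Such comparisons are given by Mitrophanov [8]. Rudolf, Smith and Quiroz [11, Theorem 19.2.1] derive one by constructing an optimal coupling and inducting on time.

The second uses the simulation lemma of Kearns and Singh [5], whose optimal form without mixing is due to Lobel and Parr [6]. This route needs two fixed-point estimates. One bounds the error in terms of the span of $V$ (e.g., [7, Proposition 10.34]), and the other bounds that span by contraction [10, Proposition 6.6.1].

The third is closest to ours. Seneta [12] bounds the perturbation of a stationary distribution using Dobrushin's contraction inequality [3]; Johndrow and Mattingly [4, Proposition 3] give a concise account. Stationary bounds transfer to discounted problems through an auxiliary chain with restarts, as in Dai and Gluzman [2].

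We borrow the self-bounding inequality from this third route, and the splitting into positive and negative parts from the usual proof of Dobrushin's inequality. Applying them directly to one set of states removes the auxiliary chain, the separate contraction theorem and the conversion to total variation. Unlike the first two routes, the proof needs no coupling, no induction and no second estimate. Our claim is this economy, rather than a new perturbation principle.

## 3 Approximation Error

We now prove a stronger form of Eq. 4, and then apply it to the choice of bands.

### 3.1 Analysis of the PWC Approximation

**Theorem 1.** *If $T$ mixes at rate at least $\alpha$, then for every real-valued reward $r$,*

$$
\max_x|V(x)-\widetilde V(x)|\le\frac{\operatorname{sp}(r)}{1-\gamma}\,\min\left\{1,\frac L\alpha\right\}.
$$

*In particular, Eq. 4 holds whenever $r\ge0$.*

*Proof.* Fix a start state $s$, with point mass $e_s$. The occupancy distribution $d=(1-\gamma)\sum_{t\ge 0}\gamma^te_sT^t$ satisfies

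$$
(1-\gamma)V(s)=\langle d,r\rangle,\qquad d=(1-\gamma)e_s+\gamma\,dT.
$$

The same holds for $\widetilde d$, $\widetilde V$ and $\widehat T$. Let $A=\{x:\widetilde d(x)>d(x)\}$ and $m=\widetilde d(A)-d(A)\in[0,1]$. The positive and negative parts of $\widetilde d-d$ both have mass $m$, so $\widetilde d-d=m(p-q)$ for some distributions $p,q$. Hence

$$
(1-\gamma)\,|\widetilde V(s)-V(s)|=m\,|\langle p,r\rangle-\langle q,r\rangle|\le m\operatorname{sp}(r).
\tag{5}
$$

Subtracting the two balance equations and summing over $A$ gives

$$
m=\gamma m\,\mathbb E_{x\sim p,\,y\sim q}\big[T(x,A)-T(y,A)\big]+\gamma\,\mathbb E_{x\sim\widetilde d}\big[\widehat T(x,A)-T(x,A)\big].
\tag{6}
$$

The first bracket is at most $1-\alpha$, because Eq. 3 gives $\alpha\le T(x,A^c)+T(y,A)$. The second is at most $1-e^{-L}$, because Eqs. 1 and 2 give $T\ge e^{-L}\widehat T$ entrywise. Solving for $m$,

$$
m\le\frac{\gamma(1-e^{-L})}{1-\gamma+\gamma\alpha}\le\frac L\alpha.
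\tag{7}
$$

With Eq. 5 and $m\le1$, this proves the bound. Eq. 4 follows since $\min\{1,u\}\le\sqrt u$, $1<2\ln2$, and $\operatorname{sp}(r)\le\max r$ when $r\ge0$. □

### 3.2 Policy Loss and the Number of Bands

Combining Theorem 1 with the uniform bands of [9, Theorem 7] gives a guarantee for planning.

**Corollary 2.** *Suppose that all rewards lie in $[0,R_{\max}]$, all logits lie in an interval of length $W$, and the true dynamics mix at rate at least $\alpha$ under every deterministic policy. Divide the interval into $k$ equal bands, each represented by its midpoint. Then any deterministic policy $\widetilde\pi$ that is optimal for the approximate MDP satisfies*

$$
\max_x\big(V^*(x)-V_{\widetilde\pi}(x)\big)\le\frac{R_{\max}}{1-\gamma}\cdot\frac{W}{\alpha k}.
$$

*Proof.* As functions of the logit, $\ln\sigma$ and $\ln(1-\sigma)$ have derivatives $1-\sigma$ and $-\sigma$. Both are therefore 1-Lipschitz, so $L\le W/(2k)$ for every policy. Let $\pi^*$ be a deterministic optimal policy for the true MDP. Since $\widetilde V_{\pi^*}\le\widetilde V_{\widetilde\pi}$,

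$$
V^*-V_{\widetilde\pi}\le(V_{\pi^*}-\widetilde V_{\pi^*})+(\widetilde V_{\widetilde\pi}-V_{\widetilde\pi}).
$$

Apply Theorem 1 to both terms. □

Thus $\lceil W/(\alpha\varepsilon)\rceil$ bands ensure a loss of at most $\varepsilon R_{\max}/(1-\gamma)$, whereas Eq. 4 calls for order $W/(\alpha\varepsilon^2)$. As in [9], this accounts for the approximation of the dynamics, and excludes any error due to the ALP basis.

## 4 Enhancements and Extensions

The results of this section are not needed for Theorem 1. They establish its tightness and cover other readings of the original statement.

### 4.1 Tightness

Let $0<\eta\le\alpha$ with $\eta<1$, and let $1-\eta<c<1$. Consider a logistic MDP with one action and states $0,1$:

- At state 0, the response probability is $1-\eta$. The process stays at 0 after a positive response and moves to 1 otherwise.
- At state 1, the response probability is $c$. The process moves to 0 with probability $\alpha-\eta$, whatever the response.

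The rows of $T$ overlap in mass $(\alpha-\eta)+\eta=\alpha$. Use a single band, with constant probability $c$, so that $L=\ln\big(c/(1-\eta)\big)$. For start state 0, the balance equations give

$$
d(1)=\frac{\gamma\eta}{1-\gamma+\gamma\alpha},\qquad
\widetilde d(1)=\frac{\gamma(1-c)}{1-\gamma+\gamma(1-c+\alpha-\eta)}.
$$

With two states, Eq. 5 holds with equality. As $c\to1$, we have $\widetilde d(1)\to0$ and $1-e^{-L}\to\eta$, so the first bound in Eq. 7 is attained in the limit. Letting also $\eta\to0$ and $\gamma\to1$ shows that the leading constant in Theorem 1 cannot be reduced.

### 4.2 Signed Rewards and the Direction of the Ratio

In the example above, take $\alpha=\eta=0.1$, $c=0.9999$, $\gamma=0.999$ and $r=(1,-1)$. Then $L/\alpha\approx1.053$, and

$$
(1-\gamma)|V(0)-\widetilde V(0)|\approx1.80,\qquad\sqrt{(2\ln2)L/\alpha}\approx1.21.
$$

So Eq. 4 fails for signed rewards, even when $\max r=\|r\|_\infty$. Measuring $L$ in bits only raises the second number to about $1.45$.

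The discrepancy comes from a sign in the original derivation. Let $D^{(t)}$ and $\widetilde D^{(t)}$ be the true and approximate state distributions at time $t$. The Boyen–Koller theorem requires an upper bound on

$$
KL\big(D^{(t)}\,\|\,\widetilde D^{(t-1)}\widehat T\big)-KL\big(D^{(t)}\,\|\,\widetilde D^{(t-1)}T\big),
$$

while Proposition 4 of [9] bounds its negative. Indeed, the intermediate claim $KL(D^{(t)}\|\widetilde D^{(t)})\le L/\alpha$ (Corollary 5 there) fails in our example, where the divergence at $t=10$ is about $3.85$.

Correcting the sign replaces $L$ by the *reversed* error $L'$, defined by exchanging $\sigma$ and $\delta$ in Eq. 2. The corrected argument gives Eq. 4 for signed rewards, with $\|r\|_\infty$ in place of $\max r$ and $L'$ measured in bits. This version also follows from Eq. 6. We state it in natural logarithms, where the constant $2\ln 2$ becomes $2$.

**Proposition 3.** *If $T$ mixes at rate at least $\alpha$, then for every real-valued reward $r$,*

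$$
\max_x|V(x)-\widetilde V(x)|\le\frac{\operatorname{sp}(r)}{1-\gamma}\sqrt{\frac{L'}{2\alpha}}\le\frac{\|r\|_\infty}{1-\gamma}\sqrt{\frac{2L'}{\alpha}}.
$$

*Proof.* Keep the notation of Theorem 1. By the bound on the first bracket, the last term of Eq. 6 is at least $\alpha m$. We rewrite this term using $A^c$, then use in turn $T\le e^{L'}\widehat T$, the balance equation for $\widetilde d$, and $\widetilde d(A)\ge m$:

$$
\alpha m\le\gamma\big(\widetilde dT-\widetilde d\widehat T\big)(A^c)\le(e^{L'}-1)\,\gamma\big(\widetilde d\widehat T\big)(A^c)\le(e^{L'}-1)\,\widetilde d(A^c)\le(e^{L'}-1)(1-m).
$$

Hence $m<1$, and Bernoulli's inequality gives $e^{L'}\ge1+\alpha\frac m{1-m}\ge(1-m)^{-\alpha}$. Therefore

$$
\frac{L'}\alpha\ge\int_0^m\frac{du}{1-u}\ge\int_0^m4u\,du=2m^2.
$$

Now apply Eq. 5 and $\operatorname{sp}(r)\le2\|r\|_\infty$. □

In particular, for nonnegative rewards, Eq. 4 holds with either direction of the ratio.

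### 4.3 Static Variables and Response-Dependent Rewards

Static user features split the state space into classes that neither chain can leave, and [9] requires mixing only within each class. Theorem 1 applies to each class separately, so it holds under this weaker assumption as well.

Like the original theorem, Theorem 1 uses the same reward in both models. Suppose instead that the reward depends on the response, takes values in $[0,R_{\max}]$, and is averaged using $\delta$ in the approximate model. Eq. 2 gives $|\delta(x)-\sigma(x)|\le1-e^{-L}\le L$, so each expected reward changes by at most $LR_{\max}$. The bound then increases by at most $LR_{\max}/(1-\gamma)$.

## 5 Concluding Remarks

We have shown that the error bound for the PWC approximation of a logistic MDP follows from one balance equation. On the over-visited states, each step of mixing removes at least a fraction $\alpha$ of the excess occupancy, while the approximation adds at most $L$. The excess is therefore at most $L/\alpha$, and taking a square root only weakens this conclusion.

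The second term of Eq. 6 averages the error over the states actually visited. Using this to place narrow bands where the process spends most of its time is a natural direction for further work.

## References

[1] Xavier Boyen and Daphne Koller. Tractable inference for complex stochastic processes. In *Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence (UAI-98)*, pages 33–42, 1998.

[2] J. G. Dai and Mark Gluzman. Refined policy improvement bounds for MDPs. arXiv:2107.08068, 2021.

[3] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains. I. *Theory of Probability and Its Applications*, 1(1):65–80, 1956.

[4] James E. Johndrow and Jonathan C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

[5] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

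[6] Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[7] *Mathematical Foundations of Statistical Distances and Divergences*. arXiv:2612.09398, 2026.

[8] A. Yu. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability*, 42(4):1003–1014, 2005.

[9] Martin Mladenov, Craig Boutilier, Dale Schuurmans, Ofer Meshi, Gal Elidan, and Tyler Lu. Approximate linear programming for logistic Markov decision processes, 2017. Extended version of: Logistic Markov decision processes. In *Proceedings of the Twenty-sixth International Joint Conference on Artificial Intelligence (IJCAI-17)*, pages 2486–2493. Result numbers refer to the extended version.

[10] Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, New York, 1994.

[11] Daniel Rudolf, Aaron Smith, and Matias Quiroz. Perturbations of Markov chains. arXiv:2404.10251, 2024.

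[12] E. Seneta. Perturbation of the stationary distribution measured by ergodicity coefficients. *Advances in Applied Probability*, 20(1):228–230, 1988.
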